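# The Encoding Length of Approximate Subadditive Dual Functions for Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments with generator subadditive functions suggest that a set partitioning problem may have a dual function much shorter than the problem itself. We determine how far this holds in the worst case, under any encoding that specifies the function without reference to the instance. Our problems have $m$ rows and a fixed number $k$ of nonzeros per column, and the objective counts uncovered rows. For $k=2$, optimal dual functions with $O(m\log m)$ bits exist. We prove that for every $k\ge3$ they need $m^{k-o(1)}$ bits, even if an error of a small constant fraction of $m$ is allowed. We also consider instances in which at most a fraction $1/\rho$ of the rows can be covered, where $\rho\ge2$ and $k\ge C\rho$ for a large absolute constant $C$. For large $m$, the number of bits needed to certify a positive objective value then lies between $m^{k-C\rho}$ and $m^{k+3-\rho/256}$, and generator functions attain the upper bound. These bounds are unconditional. Corresponding lower bounds hold for deterministic polynomial-time approximate preprocessing, assuming $\mathrm{NP}\ne\mathrm{coNP}$ in the first setting and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ in the second.

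## 1 Introduction

A linear program with $m$ rows has a dual solution consisting of $m$ numbers, however many columns it has. Column generation and LP sensitivity analysis both depend on this fact. In integer programming the dual vector is replaced by a subadditive function, see Gomory (1969), Johnson (1973) and Wolsey (1981). Strong duality survives, but it does not say how much space such a function requires.

Klabjan (2004, 2007) introduced generator functions, which are described by a vector and a subset of the columns, and computed optimal ones for set partitioning. In every completed run the subset had fewer than 300 columns, even when the instance had more than 10,000. The family has since been extended to mixed-integer and conic programs, see Angulo et al. (2024).

These experiments raise two questions. Does some family of subadditive functions always contain a good dual function that is much shorter than the list of columns? Can preprocessing at least shorten the list? We study a favorable setting, with sparse columns and an allowance for error, and show that even there the worst-case answers are negative (for preprocessing, under a complexity assumption).

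Let $\mathcal H$ be a family of $k$-element subsets of $[m]=\{1,\dots,m\}$, called columns, with incidence matrix $A$. We identify sets with their incidence vectors and consider
$$z(\mathcal H)=\min\{\mathbf 1s: Ax+s=\mathbf 1,\ x,s\ge0\text{ integer}\}.\tag{1}$$
Thus $z(\mathcal H)$ is the least number of rows left uncovered by a *matching*, that is, a set of disjoint columns. A subadditive function $F:\mathbb Z^m_+\to\mathbb R$ is *dual feasible* if $F(a)\le0$ for all $a\in\mathcal H$ and $F(e_i)\le1$ for all $i$. Every such function satisfies $F(\mathbf 1)\le z(\mathcal H)$.

For $k=2$ short optimal functions exist. By the Tutte–Berge formula there is a set $S$ of rows for which
$$F(v)=\sum_T\big(v(T)\bmod 2\big)-v(S)$$
is optimal, where $T$ ranges over the components of the graph with $S$ removed. This function takes $O(m\log m)$ bits.

The closest lower bounds that we know are of two kinds. Nisan (2002) and Nisan and Segal (2006) show that approximate prices can be exponentially long, using columns whose size grows with $m$. For fixed $k$, Dell and Marx (2012) conditionally rule out exact preprocessing to size $m^{k-\delta}$. Pohoata et al. (2022) construct $\Omega(m^k)$ perfect matchings with no rainbow perfect matching, where a rainbow matching takes at most one column from each given matching. These fixed-$k$ results concern exact solvability and do not force a constant fraction of the rows to remain uncovered. Bowtell et al. (2025) obtain a deficiency of order $m^{1-1/k}$ with linearly many matchings. Approximate preprocessing in general is studied by Lokshtanov et al. (2017).

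Section 2 constructs dense hypergraphs made of large induced matchings, and Section 3 uses them to prove Theorem 1. Section 4 proves the lower bounds of Theorem 2, and Section 5 proves its upper bound. We first state the two theorems.

### Statement of the Results

Throughout, $k$ and the error parameters are fixed, $m$ tends to infinity through multiples of $k$, and logarithms are to base 2.

A family $\mathcal F$ of subadditive functions on $\mathbb Z_+^m$ *detects gap* $\theta$ if every $\mathcal H$ with $z(\mathcal H)\ge\theta m$ has a dual feasible $F\in\mathcal F$ with $F(\mathbf 1)>0$. Let $B_k(m,\theta)$ be the minimum of $\log|\mathcal F|$ over these families. Every encoding of dual functions with error less than $\theta m$ needs about $B_k(m,\theta)$ bits or more. We place no limit on the time needed to find, evaluate or verify a function. We require only that the description determine the function, so a generator function must include its generating columns. Using the value function of each instance gives $B_k(m,\theta)\le\binom mk$.

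A *pricing call* specifies any linear order on the $k$-subsets of $[m]$ and receives the first column of $\mathcal H$ in that order. This includes pricing with an arbitrary nonlinear dual function.

A *$\theta$-preprocessor* is a deterministic polynomial-time algorithm that maps instances to binary strings so that, for each $m$, no instance with $z=0$ receives the same string as an instance with $z\ge\theta m$. An example is any such algorithm that eliminates columns and increases $z$ by less than $\theta m$.

**Theorem 1.** *For every $k\ge3$ there is $\theta>0$ with the following properties.*

*(a) $B_k(m,\theta)=m^{k-o(1)}$.*

*(b) If the columns are divided between two parties, distinguishing $z=0$ from $z\ge\theta m$ with success probability $2/3$ requires $m^{k-o(1)}$ bits of communication. If the columns are accessible only by pricing, it requires $m^{k-o(1)}$ calls.*

*(c) Unless $\mathrm{NP}=\mathrm{coNP}$, no $\theta$-preprocessor has output length $O(m^{k-\delta})$ for any $\delta>0$.*

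**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $\rho\ge2$ and $k\ge C\rho$.*

*(a) For large $m$,*
$$m^{k-C\rho}\le B_k(m,1-1/\rho)\le m^{k+3-\rho/256},$$
*and a family of generator functions attains the upper bound.*

*(b) Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no $(1-1/\rho)$-preprocessor has output length $O(m^{k-C\rho})$.*

For large $\rho$ in this range the optimal exponent is therefore $k-\Theta(\rho)$. At the other end, linear prices suffice when $\rho>k$: if $S$ is the set of rows covered by a maximal matching, take $F(v)=\mathbf 1v-k\,v(S)$. Our proof gives $C=10^{10}$, and we have not optimized $C$ or $\theta$. The theorems concern the worst case and do not conflict with the small generator sets observed in practice.

## 2 Induced Matchings

In this section we construct many large matchings such that the rows covered by one of them contain no column of another.

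### 2.1 A Code on a Torus

Let $d$ be a large integer and set
$$h=\lceil d^{1/10}\rceil,\quad \ell=\lceil\log^6d\rceil,\quad \Delta=d^{4/5},\quad \mathbb T=\mathbb Z_{2h\ell}^d,\quad Q=|\mathbb T|.$$
Since $\log Q=\Theta(d\log d)$, both $2^{O(d)}$ and $\ell^d$ are $Q^{o(1)}$. Increasing $d$ by one multiplies $Q$ by $Q^{o(1)}$.

We represent $x\in\mathbb T$ by its coordinates in $\{0,\dots,2h\ell-1\}$ and compute $\|x\|^2$ from this representative. The *coarse part* of $x$ is $c(x)=\lfloor x/(2h)\rfloor$, and we put $I(x)=\{i:c(x)_i=\ell-1\}$. We call $x$ *thin* if $|I(x)|\le d/\log^5d$. We call it *typical* if $\|x\|^2$ differs from its mean over $\mathbb T$ by less than $\Delta/2$.

The next proposition adapts the midpoint argument of Behrend (1946) and Alon et al. (2013).

**Proposition 1.** *(a) All but $o(Q)$ points of $\mathbb T$ are thin and typical.*

*(b) There is $\mathcal C\subseteq\{0,\dots,h-1\}^d$ of size $Q^{1-o(1)}$ whose distinct elements have squared distance at least $4\Delta$.*

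*(c) Let $u,u^*\in\{0,\dots,h-1\}^d$ agree on $I(x)$. If $x+2u$, $x+2u^*$ and $x+u+u^*$ are typical, then $\|u-u^*\|^2<\Delta$.*

*Proof.* For uniform $x$, the mean of $|I(x)|$ is $d/\ell$ and the variance of $\|x\|^2$ is at most $d(2h\ell)^4=o(\Delta^2)$. The inequalities of Markov and Chebyshev give (a). For (b), choose points greedily. There are $h^d=Q^{1-o(1)}$ candidates, and each choice excludes at most $(dh+1)^{4\Delta}=Q^{o(1)}$ of them.

For (c), coordinates in $I(x)$ are equal in the three points, and the other coordinates do not wrap around. Hence
$$\|x+2u\|^2+\|x+2u^*\|^2-2\|x+u+u^*\|^2=2\|u-u^*\|^2.$$
The left-hand side is less than $2\Delta$. □

### 2.2 The Hypergraph

To enforce agreement on $I(x)$ we use a version of the graphs of Fischer et al. (2002).

**Proposition 2.** *For every positive even $w$ there are a set $Y$ of size $(2w)^{16w}$ and $2^w$ bipartite matchings $J_\sigma\subseteq Y\times Y$, each of size $|Y|/4$, such that for $\sigma'\ne\sigma$ no edge of $J_{\sigma'}$ joins a left end of $J_\sigma$ to a right end of $J_\sigma$.*

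*Proof.* Greedily choose $2^w$ words of length $w$ over 16 letters, any two agreeing in fewer than $w/2$ positions. This is possible because each choice excludes at most $2^w16^{w/2}$ words. Replace each letter by a unit vector to obtain $v_\sigma\in\{0,1\}^{16w}$. Put $Y=\mathbb Z_{2w}^{16w}$ and
$$J_\sigma=\{(y,y+v_\sigma): v_\sigma y\bmod 2w\in[0,w/2)\}.$$
The right ends $y'$ of $J_\sigma$ have $v_\sigma y'\bmod 2w\in[w,3w/2)$. If $y$ is a left end of $J_\sigma$ and $\sigma'\ne\sigma$, then $v_\sigma(y+v_{\sigma'})\bmod 2w\in[0,w)$. □

Let $r=k-1\ge2$ and $w=2\lceil d/\log^4d\rceil$, so that $|Y|=Q^{o(1)}$. Define
$$X_0=\{(x_1,\dots,x_r)\in\mathbb T^r:x_1\equiv\dots\equiv x_r \pmod{2h}\}.$$
For each $j$, the data $x_j$ and $(c(x_i))_{i\ne j}$ parametrize $X_0$ bijectively.

Let $u=(u_1,\dots,u_r)\in\mathcal C^r$. If $x_j$ is thin, the restriction of $u_j$ to $I(x_j)$ takes at most $2^w$ values. We use this restriction as an index $\sigma_j(x,u)$ in Proposition 2. It depends only on $c(x_j)$ and $u_j$.

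The hypergraph has parts $V_0,\dots,V_r$, each of size $N=|X_0||Y|^r=Q^{1+o(1)}$. The family $M_u$ has one column for every $(x,y)\in X_0\times Y^r$ such that, for all $j$,

- $x_j$ is thin and $x_j+2u_j$ is typical, and
- $y_j$ is the left end of an edge $(y_j,y'_j)$ of $J_{\sigma_j(x,u)}$.

The row of this column in $V_0$ is $(x,y)$. For $j\ge1$ its row in $V_j$ is
$$\big(x_j+u_j,\ (c(x_i))_{i\ne j},\ y\text{ with }y_{j+1}\text{ replaced by }y'_{j+1}\big),$$
where the indices $1,\dots,r$ are read cyclically.

**Proposition 3.** *Each $M_u$ is a matching. For all but $o(|X_0|)$ elements $x\in X_0$, it covers exactly a fraction $4^{-r}$ of the rows $(x,y)\in V_0$. If all rows of a column of $M_u$ are covered by $M_{u^*}$, then $u=u^*$.*

*Proof.* Given $u$, any row of a column determines first $x$ and then $y$, so $M_u$ is a matching. The second claim follows from Propositions 1(a) and 2, since each $x_j$ is uniform on $\mathbb T$ when $x$ is uniform on $X_0$.

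For the last claim, consider the column of $M_u$ given by $(x,y)$ and fix $j$. Its row in $V_0$ shows that $x_j+2u_j^*$ is typical and that $y_j$ is a left end of $J_{\sigma_j(x,u^*)}$. Let $i$ be the cyclic predecessor of $j$. Since $i\ne j$, the row in $V_i$ records $c(x_j)$, and so it shows that $y'_j$ is a right end of the same matching. By Proposition 2, $u_j$ and $u_j^*$ agree on $I(x_j)$.

The row in $V_j$ shows that $(x_j+u_j)+u_j^*$ is typical. Proposition 1(b) and (c) now give $u_j=u_j^*$. □

The construction takes time polynomial in $Q$. Membership in $\mathcal C^r$ can be checked by table lookup with $Q^{1+o(1)}$ gates. For each fixed row, a circuit of size $Q^{o(1)}$ with input $u$ decides whether $M_u$ covers it.

## 3 Encoding Tables as Set Partitioning Problems

We now store one word in each matching $M_u$. Additional columns will force every almost complete partition to choose one $u$, read the words stored there, and test them.

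### 3.1 Forcing a Choice of Rows

We use the following theorem on proofs of proximity, due to Ben-Sasson et al. (2006), see also Dinur (2007). For every $\delta>0$ there are $\gamma_0>0$ and a polynomial-time algorithm that turns a Boolean circuit $\Phi$ of size $s$ into a 3-CNF formula $\Psi$ with $s^{1+o(1)}$ clauses. The variables of $\Psi$ include the inputs of $\Phi$. Every satisfying input of $\Phi$ extends to a satisfying assignment of $\Psi$. Every assignment violating less than a fraction $\gamma_0$ of the clauses agrees with some satisfying input of $\Phi$ on all but a fraction $\delta$ of the inputs.

Let $\Phi$ have size $s\ge|V|$, one input for each element of a set $V$, and at most $|V|$ auxiliary inputs. We call $S\subseteq V$ *accepted* if its incidence vector extends to a satisfying input. The next proof uses the expander replacement of Papadimitriou and Yannakakis (1991).

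**Proposition 4.** *For $k\ge3$ and $\delta>0$ there is $\gamma>0$ with the following property. From $\Phi$ we can construct in polynomial time an integer $R$ and a family $\mathcal G$ of $k$-element columns on rows $(V\times[R])\cup Z$. Both $R$ and $|Z|$ are multiples of $k$, $|V|R\le s^{1+o(1)}$, and $|Z|=O(|V|R)$. Moreover:*

*(a) For every accepted $S$, some matching in $\mathcal G$ leaves exactly $S\times[R]$ uncovered.*

*(b) If a matching in $\mathcal G$ leaves at most $\gamma|V|R$ rows of $Z$ uncovered, then for some accepted $S$ its uncovered part of $V\times[R]$ differs from $S\times[R]$ in at most $\delta|V|R$ rows.*

*Proof.* We first simulate a set $T$ whose size is divisible by $k$. Take a connected bipartite multigraph with $|T|$ left vertices of degree $k-1$ and with right vertices of degree $k$. Such a graph exists: all degrees are at least two, so two components can be merged by exchanging the ends of one cycle edge from each.

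Introduce a new row for each edge. Each right vertex gives a column consisting of its edges. Each left vertex gives a column consisting of its edges and a distinct row of $T$. A matching covering all new rows uses exactly one side of the graph, so it covers either all of $T$ or none of it through these columns. We call this construction a *switch* for $T$.

Construct $\Psi$ with proximity parameter $\delta/4$. Let $R'$ be the least integer for which $\Psi$ has at most $|V|R'$ clauses. Repeat all clauses equally often so that their number lies between $|V|R'$ and $2|V|R'$, and put $R=kR'$.

Create a *site* for each occurrence of a variable in a clause. For $v\in V$, create $R'$ further sites for its variable, and give each of them $k$ of the rows $\{v\}\times[R]$. Join the sites of each variable by a bounded-degree graph with constant edge expansion, and join each clause to its occurrence sites. We call sites and clauses *nodes*. A state of a site is a bit, and a state of a clause is a satisfying assignment to its occurrences.

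Each node receives a private block of $k$ rows, and each edge between nodes receives two blocks numbered 0 and 1. Orient these edges arbitrarily. For each state of each node, install a switch for the set consisting of

- the private block of the node,
- for each incident edge on which the state has value $b$, block $b$ if the node is the tail and block $1-b$ if it is the head, and
- the node's rows in $V\times[R]$, if it has any and its state is 0.

These sets have bounded size, so $|Z|=O(|V|R)$. A satisfying assignment of $\Psi$ gives (a).

For (b), suppose that $\beta$ rows of $Z$ are uncovered. All but $\beta$ nodes have their private block and all new rows of their switches covered. Each such node has exactly one active state, and two adjacent such nodes agree, since otherwise they would cover the same block. Give the other sites arbitrary states.

Only $O(\beta)$ expander edges join unequal states, so only $O(\beta)$ sites differ from the majority value of their variable. The majority assignment therefore violates $O(\beta)$ clauses. For small $\gamma$, its restriction to $V$ is within distance $\delta|V|/2$ of an accepted set. The difference in (b) is then at most $\delta|V|R/2+O(\beta)\le\delta|V|R$. □

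### 3.2 Reading a Table

A *table* is a list $a=(a_1,\dots,a_t)$ of words in $\{0,1\}^K$. We call a predicate $P$ on pairs of words *simple* if it is given by a nondeterministic circuit of size at most $K\log^2K$ with at most $K$ nondeterministic inputs.

**Proposition 5.** *For every $k\ge3$ there are $\theta>0$, $K=m^{1-o(1)}$ and $t=m^{k-1-o(1)}$ with the following property for large $m$. For every simple $P$ there are maps $\mathcal A,\mathcal B$ from tables to families of $k$-element columns on $[m]$, computable in polynomial time, such that*
$$z(\mathcal A(a)\cup\mathcal B(b))\ \begin{cases}=0&\text{if }P(a_u,b_u)\text{ holds for some }u,\\ \ge\theta m&\text{otherwise.}\end{cases}$$

*Proof.* Index the words by $u\in\mathcal C^r$. By Spielman (1996), there is a binary code of length $|X_0|$, with $K=\Omega(|X_0|)$ message bits and constant relative distance, whose encoding circuit has linear size and can be constructed in polynomial time.

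Replace $V_0$ by $V_0\times\{0,1\}$. For a word $f$, obtain $M_u(f)$ from $M_u$ by tagging each row $(x,y)\in V_0$ with bit $x$ of the encoding of $f$. Take two disjoint copies of the resulting row set, indicated by superscripts, and let $V$ be their union. Thus $|V|=2(k+1)N$.

Let $S(u,f,g)$ be the set covered by $M_u^1(f)\cup M_u^2(g)$. A circuit of size $Q^{1+o(1)}$ accepts exactly the sets $S(u,f,g)$ for which $P(f,g)$ holds. Its auxiliary inputs are $u,f,g$ and the nondeterministic inputs of $P$. Apply Proposition 4 with a small constant $\delta$.

Let $\mathcal A(a)$ consist of $\mathcal G$ and a copy of $\bigcup_uM_u^1(a_u)$ in each of the $R$ layers of $V\times[R]$. Let $\mathcal B(b)$ consist of a copy of $\bigcup_uM_u^2(b_u)$ in each layer. If $P(a_u,b_u)$ holds, Proposition 4(a) gives a complete partition.

Conversely, suppose that a matching leaves at most $\min\{\gamma,\delta\}|V|R$ rows uncovered. Apply Proposition 4(b) to its columns in $\mathcal G$ to obtain an accepted set $S=S(u,f,g)$. Among the tagged rows of $S\times[R]$, each of the following classes has at most $\delta|V|R$ members:

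- rows covered by $\mathcal G$,
- uncovered rows, and
- rows covered by a table column that is not contained in $S\times[R]$.

Every other tagged row of $S\times[R]$ lies in a table column contained in $S\times[R]$. By Proposition 3 this column has index $u$, so the tag agrees with the encoding of $a_u$ or $b_u$, according to the copy.

If $(f,g)\ne(a_u,b_u)$, the distance of the code and Proposition 3 give $\Omega(NR)$ rows whose tags disagree. This is impossible when $\delta$ is small in terms of $k$. Hence $P(a_u,b_u)$ holds.

The instance has $m_0=\Theta(|V|R)\le Q^{1+o(1)}$ rows, with a bound uniform in $P$. Given $m$, choose the largest $d$ for which this bound is at most $m$. Then $Q=m^{1-o(1)}$. Take $\lfloor m/m_0\rfloor$ disjoint copies of the instance, which occupy at least half of the rows, and cover the remaining rows by disjoint columns. □

### 3.3 Duals, Pricing and Preprocessing

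For preprocessing we use the pruning argument of Fomin and Golovach (2026), in the following form.

**Proposition 6.** *Let $T=T(s)$ be polynomially bounded and computable in time polynomial in $s$. Suppose that a deterministic polynomial-time algorithm maps lists of $T$ CNF formulas of length at most $s$ to strings of fewer than $T$ bits. Suppose also that a list containing a satisfiable formula never receives the same string as a list containing none. Then $\mathrm{NP}=\mathrm{coNP}$. If polynomial advice is allowed, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Represent each sublist of a given list by replacing its omitted entries with a fixed unsatisfiable formula. Two of the $2^T$ sublists receive the same string. An entry belonging to exactly one of them cannot be the only satisfiable entry of the list, so the two sublists certify that it may be deleted.

To refute a formula, start with the list containing only that formula. For each variable in turn, replace every entry by its two restrictions, and use certified deletions until fewer than $T$ entries remain. At the end, check that all entries are false. This gives a polynomial-size certificate of unsatisfiability. □

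*Proof of Theorem 1.* (a) Let $P(f,g)$ mean $f\ne g$. Every instance $\mathcal A(a)\cup\mathcal B(a)$ has value at least $\theta m$. If $F$ is dual feasible for the instances of two distinct tables $a$ and $b$, then it is dual feasible for $\mathcal A(a)\cup\mathcal B(b)$, and hence $F(\mathbf 1)\le0$. Thus $B_k(m,\theta)\ge tK=m^{k-o(1)}$.

(b) Let $P(f,g)$ mean that $f$ and $g$ have a 1 in a common position. Distinguishing the two cases solves set disjointness on $tK$ bits, which requires $\Omega(tK)$ bits of randomized communication by Kalyanasundaram and Schnitger (1992). With shared randomness, two parties can simulate a pricing algorithm by exchanging their first columns at each call. This costs $O(\log m)$ bits per call.

(c) Store $\lfloor K/(s+1)\rfloor$ padded formulas in each word of $a$, and fix $b$. Let $P(f,g)$ mean that some formula in $f$ is satisfiable. A circuit can guess a position and an assignment and check them with $O(K\log K)+s^{O(1)}$ gates. If $m$ is a sufficiently large polynomial in $s$, then $P$ is simple and $T=t\lfloor K/(s+1)\rfloor$ exceeds the output length $O(m^{k-\delta})$. Proposition 6 applies. □

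## 4 Large Gaps

The instances of Section 3 force only a small fraction of the rows to remain uncovered. To leave almost all rows uncovered, every column must carry its own consistency test.

Let $X$ be a set of *agents* and $U$ a set of *colors*. A *system of order $k$* consists of maps $\phi_1,\dots,\phi_k:X\times U\to X$ such that each $\phi_j(\cdot,u)$ is a permutation. The pair $(x,u)$ represents the column $\{(j,\phi_j(x,u)):j\in[k]\}$, so each color is a complete partition of $[k]\times X$.

A *packing* is a subset of $X\times U$ on which every $\phi_j$ is injective. Systems on the same agents and colors are combined by concatenating their maps. A system is an *$(\epsilon,L)$-selector* if, in every packing, all but $\epsilon|X|$ pairs have their colors in some list of at most $L$ colors.

We write $\mathrm{Sel}(k,\epsilon,L;q,n)$ if an $(\epsilon,L)$-selector of order $k$ with $q$ colors exists whenever $|X|$ is a positive multiple of $n$. We call $n$ the *period*. Starting with a constant number of colors, we enlarge the color set three times, in the manner of proof composition (Arora et al., 1998).

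### 4.1 The Initial Selector

Our first construction uses parallel classes of lines, as do the set packing gadgets of Lee et al. (2025).

**Proposition 7.** *For every prime $g$ and integer $c\ge1$, $\mathrm{Sel}(2cg,4/g,50g^2;g^c,g)$ holds.*

*Proof.* On agents $\mathbb F_g$ and colors $\mathbb F_g^c$, consider the $cg$ maps $x+tu_i$, where $t\in\mathbb F_g$ and $i\in[c]$. They include the identity, and any two pairs of different colors collide under one of them.

For $|X|=gN$, take two independent random partitions of $X$ into blocks of size $g$. Apply this system within the blocks of each partition. Regard the agents as edges of a bipartite multigraph on the $2N$ blocks. The probability that some $s\le N/(25g^2)$ blocks span at least $2s$ edges is at most
$$\sum_{s}\binom{2N}s\binom{gs}{2s}\Big(\frac sN\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{e^3}{50}\Big)^s<1.$$
Fix partitions for which this does not happen.

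The agents of a packing form a subgraph with monochromatic components. Components with at most $N/(25g^2)$ blocks contain at most $4N$ agents in total. There are at most $50g^2$ other components. □

We will repeatedly use the following consequence of $\mathrm{Sel}(k,\epsilon,L;q,n)$. Suppose that $X$ is divided into classes $X_v$ whose sizes are multiples of $n$, and that each $f_v$ is a function on $U$ with at most $q$ values. On $X_v$ install a selector in which $u$ acts as the color $f_v(u)$. Together these form a system of order $k$. For every packing there are lists $\Lambda_v$ of size at most $L$ such that all but $\epsilon|X|$ of its pairs $(x,u)$ satisfy $f_v(u)\in\Lambda_v$, where $x\in X_v$. We call this *polling $f_v(u)$ at $v$*.

### 4.2 Linear Tests

Let $W$ be a finite coordinate space over the prime field $\mathbb F_p$. The following is a list version of the linearity test of Blum et al. (1993), with the usual Fourier analysis.

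**Proposition 8.** *Let $0<\epsilon\le1/2$ and $p\ge L^6/\epsilon^4$. For $i=1,2,3$ and $w\in W$, let $\Lambda^i_w\subseteq\mathbb F_p$ have size at most $L$. There is $\Gamma\subseteq W$ of size at most $L^2/\epsilon$ such that, for all but a fraction $7\epsilon$ of the tuples $(y,z,t_1,t_2,t_3)\in W^2\times(\mathbb F_p^*)^3$, every solution $(a,b)$ of*
$$t_1a\in\Lambda^1_{t_1y},\qquad t_2b\in\Lambda^2_{t_2z},\qquad t_3(a+b)\in\Lambda^3_{t_3(y+z)}\tag{2}$$
*equals $(\lambda y,\lambda z)$ for some $\lambda\in\Gamma$.*

*Proof.* On $W\times\mathbb F_p$ define $f_i(w,a)=\Pr_{t\ne0}[ta\in\Lambda^i_{tw}]$. This function is invariant under nonzero scaling, and $\sum_af_i(w,a)\le L$ for every $w$.

Put $\eta=\epsilon/L$ and start with $f'_i=f_i$. While some $\lambda$ satisfies $\mathbb E_wf'_i(w,\lambda w)>\eta$, add it to a list $\Gamma_i$ and set $f'_i$ to zero on its graph. Each step lowers the mean by more than $\eta/p$, so $|\Gamma_i|\le L^2/\epsilon$.

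The function $f'_i$ remains scale invariant. Hence for $\xi\ne0$,
$$\widehat{f'_i}(\xi)=\mathbb E[f'_i1_{\xi^\perp}]-\frac1{p-1}\mathbb E[f'_i(1-1_{\xi^\perp})].$$
The first term is at most $\eta/p$ if $\xi^\perp$ is the graph of a linear function, and at most $L/p^2$ otherwise. The subtracted term is at most $L/(p(p-1))$. Thus $|\widehat{f'_i}(\xi)|\le\eta/p$.

By Cauchy–Schwarz and Parseval, the expected number of solutions of (2) with $a\notin\{\lambda y:\lambda\in\Gamma_1\}$ is
$$p^2\sum_\xi\widehat{f'_1}(\xi)\widehat{f_2}(\xi)\widehat{f_3}(-\xi)\le\frac{L^3}p+\eta L\le2\epsilon.$$
The same estimate holds in the other two positions. Outside a fraction $6\epsilon$ of the tuples, every solution therefore satisfies $a=\lambda_1y$, $b=\lambda_2z$ and $a+b=\lambda_3(y+z)$ with $\lambda_i\in\Gamma_i$.

Unless the three vectors coincide, $\lambda_1y+\lambda_2z=\lambda_3(y+z)$ has probability $1/p$. A union bound costs at most $(L^2/\epsilon)^3/p\le\epsilon$, and we may take $\Gamma=\Gamma_1$. □

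A *linear test of degree $D$* for $U$ consists of vectors $\pi_u,w_0(u)\in W$ for $u\in U$, and vectors $w_1(\omega),w_2(\omega)\in W$ for $\omega$ in a finite set $\Omega$. Every $\lambda\in W$ must satisfy at least one of the following conditions.

(i) At most one $u$ has $\lambda w_0(u)=\pi_uw_0(u)$.

(ii) For at most a fraction $D/p$ of the $\omega$ is there a $u$ with $\lambda w_j(\omega)=\pi_uw_j(\omega)$ for both $j=1,2$.

**Proposition 9.** *Suppose that $\mathrm{Sel}(k,\epsilon,L;p,n)$ holds with $\epsilon\le1/2$, that $U$ has a linear test of degree $D\ge1$, and that $p\ge16DL^6/\epsilon^4$. Then*
$$\mathrm{Sel}\big(16k,\ 42\epsilon,\ 4L^2/\epsilon;\ |U|,\ |W|^2(p-1)^3|\Omega|n\big).$$

*Proof.* The agents are tuples $(y,z,t_1,t_2,t_3,\omega,i)$, where $i$ ranges over a set whose size is any multiple of $n$. Combine the identity map with three polls of $\pi_uv$, at $v=t_1y$, $v=t_2z$ and $v=t_3(y+z)$. This system has order $3k+1$. By Proposition 8, each of its packings has a list of at most $L^2/\epsilon$ vectors such that all but $10\epsilon|X|$ pairs satisfy $(\pi_uy,\pi_uz)=(\lambda y,\lambda z)$ for a listed $\lambda$.

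Combine four copies of this system, precomposed with the permutations $y\mapsto y+\zeta$ for $\zeta=0,w_0(u),w_1(\omega),w_2(\omega)$. A packing of the combined system gives four shifted packings of the original system. Let $\Gamma$ be the union of their lists.

Two distinct members of $\Gamma$ agree at $z$ for at most a fraction $|\Gamma|^2/p\le\epsilon$ of the agents. Thus, for all but $41\epsilon|X|$ pairs, the same $\lambda$ serves in all four copies. Subtracting the equations gives $\lambda\zeta=\pi_u\zeta$ for each shift. Vectors of type (ii) account for at most $(|\Gamma|D/p)|X|\le\epsilon|X|$ of these pairs. Each vector of type (i) accounts for at most one color. □

Fix a prime $g\ge336$. In the rest of this section, implied constants may depend on $g$. We apply Proposition 9 twice.

First let $U=[q]$, $W=\Omega=\mathbb F_p^q$, $\pi_u=w_0(u)=e_u$, $w_1(\omega)=\omega$ and $w_2(\omega)=(\omega_i^2)_i$. The zero vector and the unit vectors satisfy (i). For any other $\lambda$ and odd $p$, the polynomial $(\lambda\omega)^2-\sum_i\lambda_i\omega_i^2$ is nonzero, so (ii) holds with $D=2$. Start from Proposition 7 with $c=23$ and choose a prime $g^{22}\le p\le g^{23}$. We obtain, for every $q$,
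$$\mathrm{Sel}(k_1,\epsilon_1,L_1;q,2^{O(q)}),\qquad k_1=736g,\quad\epsilon_1=168/g,\tag{3}$$
where $L_1$ depends only on $g$.

Next let $U=\{0,1\}^b$. We use the divisibility test of Gennaro et al. (2013). Choose a prime $p=O(b)$ with $p\ge32bL_1^6/\epsilon_1^4$. Let $P_u$ be the polynomial of degree less than $b$ with $P_u(i)=u_i$ for $i\in[b]$, and write
$$P_u(\tau)^2-P_u(\tau)=G_u(\tau)\prod_{i=1}^b(\tau-i).\tag{4}$$
Let $\pi_u\in\mathbb F_p^{2b}$ consist of $u$ and the coefficients of $G_u$. Every $\lambda\in\mathbb F_p^{2b}$ similarly specifies two polynomials of degree less than $b$. For $\omega\in\mathbb F_p$, let $w_1(\omega)$ and $w_2(\omega)$ be the vectors that evaluate them at $\omega$. Put $w_0(u)=(2u-\mathbf 1,0)$.

If the polynomials of $\lambda$ violate (4), then (ii) holds with $D=2b$. Otherwise the first half of $\lambda$ is some $v\in\{0,1\}^b$. In this case $(\pi_u-\lambda)w_0(u)$ is the Hamming distance between $u$ and $v$, which is less than $p$, so (i) holds. Using (3) with $q=p$, we obtain for every $b\ge2$
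$$\mathrm{Sel}(k_2,\epsilon_2,L_2;2^b,2^{O(b\log b)}),\qquad k_2=11776g,\quad\epsilon_2=7056/g,\tag{5}$$
where $L_2$ depends only on $g$.

### 4.3 Polynomially Many Colors

In the last step, each additional map multiplies the number of colors by almost the number of agents.

**Proposition 10.** *For every $\rho\ge2$ there are $k^*\le5\cdot10^9\rho$ and $L$ such that, for every fixed $r\ge1$ and all large $n$, there is a $(1/(2\rho),L)$-selector of order $k^*+r$ with $n$ agents and $n^{r-o(1)}$ colors.*

*Proof.* Choose a prime $10^5\rho\le g\le2\cdot10^5\rho$ and put $k^*=2k_2+2$. We use the notation of Section 2.1 and take $U=\mathcal C^r$.

Let $p$ be a prime with $h\le p\le2h$, and let $D=\lceil\log^2d\rceil$. A *curve* is a vector of $d'=\lceil rd/D\rceil$ polynomials over $\mathbb F_p$ of degree less than $D$. By dividing the $rd$ entries of $u$ into groups of $D$ coefficients, padded with zeros, we regard $u$ as a curve $u(\tau)$.

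For $\omega\in\mathbb F_{p^{3D}}$ and $v\in\mathbb F_p^{d'}$, put $Z_\omega(v)=\sum_iv_i\omega^{i-1}$. A nonzero $v$ satisfies $Z_\omega(v)=0$ for fewer than $d'$ values of $\omega$. Let $\Pi_{x,\omega}(v)$ consist of $Z_\omega(v)$ and those components of $v$ whose group contains an entry $(u_j)_i$ with $i\in I(x)$. This map is $\mathbb F_p$-linear.

The agents are tuples $(x,\omega,\tau,\iota)$ with $x\in\mathbb T$ and $\tau\in\mathbb F_p$. The last coordinate ranges over a set whose size is any multiple of the period needed for polling. We combine the following systems.

1. A poll of $u(\tau)$ at $\tau$.
2. A poll of the polynomial $\Pi_{x,\omega}(u(\cdot))$ at $(x,\omega)$. If $x$ is not thin, we poll a constant.
3. The identity and the $r$ maps $x\mapsto x+u_j$.
4. A permutation of $\mathbb T$, depending on $u$, that sends every $x$ for which some $x+2u_j$ is atypical into one fixed set of size $o(Q)$.

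The maps in items 3 and 4 fix the other coordinates. Both polled values have $O(d/\log d)$ bits, so (5) has period $2^{O(d)}$. The combined system has order $k^*+r$ and period $Q^{1+o(1)}$.

Consider a packing, and let $\Lambda_\tau$ be the lists from the first poll. Put $\beta=\epsilon_2/L_2$. Let $\Gamma$ be the set of curves $\gamma$ with $\gamma(\tau)\in\Lambda_\tau$ for at least $\beta p$ values of $\tau$. Any $J$ such curves pass through at least $J\beta p-J^2D$ of the at most $L_2p$ listed points. Since $D=o(p)$, we have $|\Gamma|\le L:=\lceil2L_2/\beta\rceil$ for large $d$.

Call $\omega$ *good* if $Z_\omega(\gamma(\tau))=Z_\omega(\lambda)$ implies $\gamma(\tau)=\lambda$, whenever $\lambda\in\Lambda_\tau$ and $\gamma$ interpolates $D$ listed points with distinct arguments. The fraction of $\omega$ that are not good is at most $(pL_2)^{D+1}d'/p^{3D}=o(1)$.

For a polynomial $P$ listed at $(x,\omega)$, say that $\tau$ *supports* $P$ if $P(\tau)=\Pi_{x,\omega}(\lambda)$ for some $\lambda\in\Lambda_\tau$. We discard three groups of pairs.

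- The $o(|X|)$ pairs for which $x$ is not thin or $\omega$ is not good.
- The at most $2\epsilon_2|X|$ pairs with an unlisted polled value.
- The other pairs whose polynomial has fewer than $\beta p$ supporting values. The coordinate $\tau$ of such a pair supports its polynomial, so there are at most $L_2\beta|X|=\epsilon_2|X|$ of them.

Take a remaining pair, with color $u$ and polynomial $P$. Interpolate a curve $\gamma$ through the listed points at $D$ supporting values. Then $\Pi_{x,\omega}(\gamma(\cdot))=P$. Since $\omega$ is good, $\gamma(\tau)\in\Lambda_\tau$ at every supporting value, so $\gamma\in\Gamma$.

Let $u^\gamma$ be the coefficient vector of $\gamma$, with entries outside $\{0,\dots,h-1\}$ replaced by zero. We have shown that $u_j$ and $u^\gamma_j$ agree on $I(x)$ for every $j$.

Now discard all pairs for which one of $x+2u_j$, $x+2u^\gamma_j$ and $x+u_j+u^\gamma_j$ is atypical for some $j$ and some $\gamma\in\Gamma$. There are $o(|X|)$ of them, by injectivity of the map in item 4, the identity, and the map $x+u_j$, respectively. For each pair left, Proposition 1(c) gives $\|u_j-u^\gamma_j\|^2<\Delta$ for all $j$. By Proposition 1(b), $\gamma$ determines $u$. The system is therefore a $(4\epsilon_2,L)$-selector.

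Given $n$, take the largest $d$ whose period is at most $\epsilon_2n$. Then $Q=n^{1-o(1)}$. Use the largest multiple of the period not exceeding $n$, and let all maps fix the remaining agents. The error is at most $5\epsilon_2\le1/(2\rho)$. □

### 4.4 The Lower Bounds

*Proof of the lower bound in Theorem 2(a).* Apply Proposition 10 with $n=m/k$ and $r=k-k^*$, and let $t=n^{r-o(1)}$ be the number of colors. Choose one column of each color. There are $n^t$ choices. In each resulting instance, every matching has at most $L+n/(2\rho)\le n/\rho$ columns, so $z\ge(1-1/\rho)m$.

If $F$ is subadditive and $F(\mathbf 1)>0$, then $F$ is positive on some column of each color. It is therefore dual feasible for at most $(n-1)^t$ choices. A family detecting the gap has at least $(1-1/n)^{-t}\ge e^{t/n}$ members, and $t/n\ge m^{k-C\rho}$ for $C=10^{10}$. □

In particular, there are $m^{k-C\rho}$ perfect matchings in a $k$-partite hypergraph on $m$ vertices such that no rainbow matching covers more than $m/\rho$ vertices.

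*Proof of Theorem 2(b).* We use the following form of the label cover theorem, see Raz (1998) and Feige (1998). For every $\gamma>0$ there are an alphabet $\Sigma$, constants $D_1,D_2$, and a polynomial-time map from formulas to nonempty bipartite multigraphs with left degree $D_1$ and right degree $D_2$. Each edge carries a relation on $\Sigma\times\Sigma$. If the formula is satisfiable, some labeling of the vertices satisfies all relations. Otherwise no labeling satisfies more than a fraction $\gamma$ of them.

Take the selector of Proposition 10 of order $k-2k_1$, with $t$ colors, and put $\gamma=1/(4\rho LL_1^2)$. Let $n_1$ be the period in (3) for $|\Sigma|$ colors, and let $n$ be a multiple of $n_1D_1D_2$. For each side $i=1,2$, divide $[n]$ into groups of size $n_1D_i$ and install a selector (3) on each group.

Suppose that we are given one formula of length at most $s$ for each color, where $n$ is a large polynomial in $s$. For color $u$, repeat each edge of its graph $n_1$ times, take as many disjoint copies as fit into $n$ edges, and identify these edges with agents. Give the remaining $o(n)$ agents the trivial relation. Choose permutations $\psi_{u,i}$ of $[n]$ that send the agents at each vertex on side $i$ onto one group.

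For each agent $x$, color $u$ and pair $(a_1,a_2)$ in the corresponding relation, create one column. It is the union, on disjoint row sets, of the column $(x,u)$ of the main selector and the columns $(\psi_{u,i}(x),a_i)$ of the two side systems. It has $k$ rows, and a satisfiable formula gives a complete partition.

Suppose that all formulas are unsatisfiable, and consider a matching. Apart from $n/(2\rho)+2\epsilon_1n$ columns, its colors lie in a list of size $L$ and its labels lie in lists of size $L_1$ attached to the groups. Choosing a random label from each list shows that, for each color, at most $L_1^2\gamma n+o(n)$ agents admit a satisfying pair of listed labels. The matching thus has at most
$$\frac n{2\rho}+2\epsilon_1n+\frac n{4\rho}+o(n)\le\frac n\rho$$
columns. Since $m^{k-C\rho}=o(t)$, Proposition 6 applies, with the selectors as advice. □

## 5 Constructing a Short Generator Function

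In this section we prove the upper bound of Theorem 2(a). A *fractional matching* is a vector $x\ge0$ with $Ax\le\mathbf 1$. We write $|x|=\sum_ex_e$ and $x(i,j)=\sum_{e\ni i,j}x_e$.

We use the following theorem of Kahn (1996). For every $k$ there is $\delta>0$ such that, if all columns have size at most $k$ and a fractional matching satisfies $x(i,j)\le\delta$ for all $i\ne j$, then there is a matching of size at least $3|x|/4$. To reach this situation we contract small clusters of rows. A related treatment of pairs with large weight appears in Kahn and Kayll (1997).

**Proposition 11.** *Fix integers $1\le s<k$ and let $m$ be large. If $\mathcal H$ has a fractional matching with $|x|\ge m/(4k)$ and $x_e\le m^{s+1-k}$ for all $e$, then some matching covers at least $m/(256(s+1))$ rows.*

*Proof.* Choose constants $1=\eta_0>\eta_1>\dots>\eta_{2k^2}>0$, each sufficiently small in terms of $k$ and its predecessor. Since $\sum_{i<j}x(i,j)=\binom k2|x|$, there are consecutive constants $\eta'<\eta$ for which the columns containing a pair with $\eta'\le x(i,j)<\eta$ have weight at most $|x|/4$. Delete these columns.

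Let $G$ join the pairs with $x(i,j)\ge\eta$, where pair weights always refer to the original $x$. Its degrees are at most $k/\eta$. Implied constants below depend only on $k$ and $\eta$.

Delete the columns containing two rows that are nonadjacent in $G$ but at distance at most $k$. Their weight is $O(\eta'm)$. Also delete the columns $e$ for which $G[e]$ has a component with at least $s+2$ rows. These have at most $k-s-1$ components, so there are $O(m^{k-s-1})$ of them and their weight is $O(1)$. At least $|x|/2$ weight remains.

Call the components of $G[e]$, for remaining columns $e$, *atoms*. Each atom has at most $s+1$ rows, and each row lies in at most $K=O(1)$ atoms. Let $w_T$ be the weight of the remaining columns having $T$ as a component.

Mark each atom independently with probability $(w_T+1/K)/(4(s+1))$. An atom *survives* if it is marked and meets no other marked atom. The marking probabilities at any row sum to at most $1/(2(s+1))$, so the survival probability satisfies
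$$q_T\ge\frac{w_T+1/K}{8(s+1)}.$$
The atoms of a column are at distance greater than $k$ from each other, so they survive independently. Set
$$y_e=\frac{x_e}{16(s+1)\prod_{T\text{ atom of }e}q_T}$$
if all atoms of $e$ survive, and $y_e=0$ otherwise. Then $y_e=O(x_e)$ and $\mathbb E|y|\ge|x|/(32(s+1))$.

Let $Y_T$ be the total $y$-weight of the columns having atom $T$. Conditional on the survival of $T$, its mean is at most $1/2$. Two summands $y_e,y_f$ are conditionally independent unless $e\setminus T$ and $f\setminus T$ are within distance $k$. For fixed $e$, such columns $f$ have $x$-weight $O(\eta')$, since each contains one of $O(1)$ pairs of weight less than $\eta'$. The conditional variance is therefore $O(\eta')$.

When $Y_T>1$, it is at most four times its squared deviation from the conditional mean. Removing all columns at atoms with $Y_T>1$ thus loses expected weight $O(\eta'm)$. For some outcome, weight at least $|x|/(48(s+1))$ remains.

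Regard the surviving atoms, which are disjoint, as rows. We now have a fractional matching with pair weights $O(\eta')$. Kahn's theorem gives a matching with at least $|x|/(64(s+1))$ columns. □

For $\alpha\le\mathbf 1$, the generator function of Klabjan (2004) for problem (1) is
$$F_\alpha(v)=\alpha v-\max\Big\{\sum_{e\in E}\alpha(e)x_e: A^Ex\le v,\ x\ge0\text{ integer}\Big\},$$
where $E=\{e\in\mathcal H:\alpha(e)>0\}$ and $A^E$ consists of the columns in $E$. It is subadditive and dual feasible, and it is determined by $\alpha$ and $E$.

*Proof of the upper bound in Theorem 2(a).* If $\rho\le512$, take $\alpha=\mathbf 1$, which gives the value function and needs at most $\binom mk$ bits. Otherwise put $s=\lceil\rho/256\rceil-2$, so that $1\le s<k$ and $256(s+1)<\rho$.

Let $z(\mathcal H)\ge(1-1/\rho)m$. By Proposition 11, every fractional matching with $x_e\le m^{s+1-k}$ has weight less than $m/(4k)$. LP duality gives $y\in\mathbb R^m_+$ with
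$$\mathbf 1y+m^{s+1-k}\sum_{e\in\mathcal H}\max\{0,1-y(e)\}<\frac m{4k}.$$
In particular, fewer than $m^{k-s}$ columns have $y(e)<1/2$. Define
$$\alpha_i=1-\min\{k,\lceil8ky_i\rceil/4\}.$$
Every column with $y(e)\ge1/2$ has $\alpha(e)\le0$, so $|E|<m^{k-s}$. Also $\alpha\mathbf 1\ge m-2k\mathbf 1y-m/4\ge m/4$. Since $\alpha\le\mathbf 1$ and every matching covers at most $m/\rho$ rows,
$$F_\alpha(\mathbf 1)\ge\frac m4-\frac m\rho>0.$$
Each $\alpha_i$ takes one of $4k+1$ values. The function therefore needs $O(m+m^{k-s}\log m)$ bits, which is at most $m^{k+3-\rho/256}$ for large $m$. □
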